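\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[letterpaper,margin=1.3in]{geometry}
\usepackage{hyperref}

\newcommand\EE{\mathbb{E}}
\newcommand\PP{\mathbb{P}}
\newcommand\RR{\mathbb{R}}
\newcommand\cZ{\mathcal{Z}}
\newcommand\cS{\mathcal{S}}
\newcommand\cM{\mathcal{M}}
\newcommand\cL{\mathcal{L}}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theo}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{ass}{Assumption}
\theoremstyle{definition}
\newtheorem{exa}{Example}

\title{Global Convergence of Wide Wasserstein GANs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Introduction}

Does a generative adversarial network learn the distribution it is shown?
Arjovsky, Chintala and Bottou \cite{WGAN} proposed to train a generator
$g_\theta$ by stochastic gradient descent on the Earth Mover (EM) distance
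\begin{equation}\label{eq:KR}
W(\PP_r,\PP_\theta)=\max_{\Lip(f)\le1}\ \EE_{y\sim\PP_r}[f(y)]-\EE_{z}[f(g_\theta(z))]
\end{equation}
between the data and the model. They proved that this loss is continuous and
almost everywhere differentiable, and that an optimal \emph{critic} $f$ supplies
its gradient. They also argued, without proof, that an optimal critic rules out
mode collapse. Regularity of the loss does not imply this last claim, since
a gradient can exist at every step and still lead to a generator that misses most
of the data.

In supervised learning such questions are settled by making the network wide.
A wide network is almost linear in its parameters, the loss is convex in the
outputs, and so training converges. Here that argument fails for three reasons.
First, the EM distance is not convex in the outputs, because the assignment of
latent points to data points is part of the problem. Second, there is no
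minimizer. A continuous generator on a connected latent space cannot produce
separated modes, and its Lipschitz constant must blow up as it approaches them
\cite{Salmona}. Good trajectories therefore go to infinity, where a
classification of stationary points tells us nothing. Third, the gradient can be
arbitrarily small while the loss is large, so there is no inequality of
Polyak--\L ojasiewicz type.

We prove that training converges nonetheless. Take any finite training set, any
latent dimension and any batch size. Take a wide ReLU generator of any depth with
Gaussian initial weights, and train all its layers by plain stochastic gradient
descent. Then the generated distribution converges to the data in the EM distance,
provided the critic is optimal in the sense described next. No regularizer or
injected noise is used, and one step size schedule works for all data sets.

Our critic is exactly optimal for \eqref{eq:KR} after the data have been moved by a
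small offset $\tau$ along one extra coordinate. Such a critic is $1$-Lipschitz and
within $\tau$ of optimal for the original problem, and we allow $\tau$ to tend to
zero during training. The width is sent to infinity before the number of steps,
and we do not obtain a rate.

We make the following contributions.
\begin{itemize}
\item In Section~\ref{sec:stall}, we show how an optimal critic can push on every
sample and yet give the generator almost no gradient.
\item In Section~\ref{sec:main}, we state the convergence theorems. An infinitely
wide generator converges almost surely from \emph{every} Lipschitz initial
condition, including a completely collapsed one. Finite networks of large width
inherit the convergence.
\item In Section~\ref{sec:step}, we give the inequality behind these results.
Whenever the loss is large and the gradient is small, the sampling noise of the
minibatch lowers the loss in expectation.
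\end{itemize}

\section{Different Ways to Stall}\label{sec:stall}

The latent space is $\cZ=[0,1]^k$ with the uniform prior. The data distribution is
$\PP_r=\sum_{i=1}^Nq_i\delta_{y_i}$, with distinct $y_i\in\RR^d$ and $q_i>0$. The
dimensions $k,d\ge1$ are arbitrary. For $g\in L^1(\cZ;\RR^d)$, let $\PP_g$ be the
law of $g(z)$, and write $W(g)=W(\PP_r,\PP_g)$. We use the following objects.
\begin{itemize}
\item A \emph{plan} is a family of functions $a_i\ge0$ on $\cZ$ with
$\sum_ia_i=1$ and $\int a_i=q_i$. We think of $a_i(z)$ as the probability that
$z$ receives the \emph{label} $i$.

\item For $0<\tau\le1$, the \emph{offset distance} $W_\tau(g)$ is the EM distance
in $\RR^{d+1}$ between the laws of $(y,\tau)$ and $(g(z),0)$. Thus
\[
W_\tau(g)=\min_{a}\sum_i\int a_i(z)\,c_i(g(z))\,dz,
\qquad c_i(x)=\sqrt{|x-y_i|^2+\tau^2}.
\]
It is nondecreasing in $\tau$ and $1$-Lipschitz in $g\in L^1$. By Jensen's
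inequality and the triangle inequality,
\begin{equation}\label{eq:compare}
\sqrt{W(g)^2+\tau^2}\le W_\tau(g)\le W(g)+\tau .
\end{equation}

\item The \emph{forces} are $u_i=\nabla c_i$. They satisfy $|u_i|\le1$ and
$\Lip(u_i)\le1/\tau$. The \emph{mean force} of a plan is
$v(z)=\sum_ia_i(z)u_i(g(z))$.

\item A continuous positive definite \emph{kernel} $K$ on $\cZ$ describes how the
generator responds to forces. For an $\RR^d$-valued measure $\mu$ we put
\[
K\mu=\int K(\cdot,z')\,d\mu(z'),\qquad
\|\mu\|_K^2=\iint K(z,z')\,d\mu(z)\cdot d\mu(z').
\]
We identify a function $v$ with the measure $v\,dz$.
\end{itemize}

The forces are the gradients of the critic. Indeed, let $f$ be an optimal
$1$-Lipschitz critic on $\RR^{d+1}$ for the offset problem, and draw $(z,i)$ from an
optimal plan. We have $f(x,0)+c_i(x)\ge f(y_i,\tau)$ for every $x$, and by duality
\cite{Villani} equality holds almost surely at $x=g(z)$. Hence
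\begin{equation}\label{eq:critic}
\nabla_xf(g(z),0)=-u_i(g(z))
\end{equation}
whenever the left side exists. Moreover $f(y_i,0)\ge f(y_i,\tau)-\tau$, so
$f(\cdot,0)$ achieves at least $W(g)-\tau$ in \eqref{eq:KR}.

If the generator is linear in its parameters with Gram kernel $K$, then its mean
parameter gradient has norm $\|v\|_K$. This is a very weak norm, as the next
example shows.

\begin{exa}[Learning two points]\label{exa:two}
Let $k=d=1$ and $\PP_r=\frac12(\delta_{-1}+\delta_1)$.
\begin{itemize}
\item For the collapsed generator $g=0$, the plan $a_1=a_2=\frac12$ is optimal and
$v=0$. Full batch gradient descent with this plan never moves.
\item For $g_j(z)=\sin(2\pi jz)/j$, the optimal plan is unique. It sends $z$ to the
sign of $g_j(z)$. Every sample feels a force of order one, but these forces
alternate in sign. As $j\to\infty$ we get $\|v\|_K\to0$ and $W(g_j)\to1$.
\item On the other hand, for bounded $\psi$ and small $\alpha>0$,
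\[
W_\tau(\alpha\psi)=W_\tau(0)-\frac{\alpha}{\sqrt{1+\tau^2}}\,
\min_{s\in\RR}\int|\psi-s|+O(\alpha^2).
\]
So every nonconstant perturbation improves on $g=0$. The improvement comes from
changing the plan.
\end{itemize}
\end{exa}

In general, such cancellations can occur for some modes and not for others, on a
subset of $\cZ$ that becomes more intricate as training goes on. We have to show
that the last effect in Example~\ref{exa:two} always prevails.

\section{Wasserstein GAN Converges}\label{sec:main}

Algorithm~\ref{alg} is the procedure we study. Here $J_\theta(z)$ is the Jacobian
of $g_\theta(z)$ in $\theta$, as computed by backpropagation. By \eqref{eq:critic},
line~5 is the generator update of \cite{WGAN}, with a plain gradient step in place
of RMSProp. The labels matter only where the critic has no gradient, and there they
break the tie. If there are several optimal plans, any choice that depends
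measurably on the past is allowed.

\begin{algorithm}[h]
\caption{WGAN with an optimal critic.}\label{alg}
\begin{algorithmic}[1]
\Require step sizes $\alpha_n$, offsets $\tau_n$, batch size $m\ge1$, initial
parameters $\theta_0$.
\For{$n=0,1,2,\dots$}
\State Solve the problem $W_{\tau_n}(g_{\theta_n})$, and let $a$ be an optimal plan.
\State Draw independent $z_1,\dots,z_m$ from the prior.
\State Independently give $z_l$ the label $i$ with probability $a_i(z_l)$, and set
$U_l\gets u_i(g_{\theta_n}(z_l))$.
\State $\theta_{n+1}\gets\theta_n-\frac{\alpha_n}{m}\sum_{l=1}^mJ_{\theta_n}(z_l)^\top U_l$
\EndFor
\end{algorithmic}
\end{algorithm}

Put $t_n=1+\sum_{j<n}\alpha_j$. We call the schedule \emph{admissible} if
$\alpha_n$ and $\tau_n$ are deterministic nonincreasing sequences in $(0,1]$ with
\begin{equation}\label{eq:schedule}
\sum_n\frac{\alpha_n^2}{\tau_n}=\infty
\qquad\text{and}\qquad
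\frac{\alpha_nt_n}{\tau_n^{k+2}}\to0 .
\end{equation}
For instance, one can take
\[
\alpha_n=\frac1{\sqrt{(n+3)\log(n+3)}},\qquad
\tau_n=\big(\log(n+3)\big)^{-1/(k+3)},
\]
or the same $\alpha_n$ with any constant offset. These steps are not square
summable, because our proof makes use of the noise.

For a generator that is linear in its parameters, with
$J(z)J(z')^\top=K(z,z')I_d$, line~5 becomes
\begin{equation}\label{eq:update}
g_{n+1}=g_n+\alpha_n\psi_n,\qquad
\psi_n=-\frac1m\sum_{l=1}^mK(\cdot,z_l)\,U_l .
\end{equation}
This is also how an infinitely wide network evolves, with $K$ its neural tangent
kernel \cite{Jacot}. Assumption~\ref{ass:K} in Appendix~\ref{app:ass} asks that $K$
have a conical singularity on the diagonal, like $e^{-|z-z'|}$. The tangent kernel of
a ReLU network of any depth satisfies it (Lemma~\ref{lem:ntk}).

\begin{theo}\label{theo:kernel}
Let $K$ satisfy Assumption~\ref{ass:K}, and let the schedule be admissible. For
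every finitely supported $\PP_r$, every batch size, and every Lipschitz
$g_0:\cZ\to\RR^d$, the iterates \eqref{eq:update} satisfy
\[
W(\PP_r,\PP_{g_n})\to0\qquad\text{almost surely.}
\]
\end{theo}
\begin{proof}
Given in Appendix~\ref{app:proofs}.
\end{proof}

In particular no mode is dropped, however rare it is, and the latent dimension
may be smaller than the dimension of the data.

\begin{coro}
In the setting of Theorem~\ref{theo:kernel}, the following hold almost surely.
\begin{enumerate}
\item If $D$ is a closed ball of positive radius centered at $y_i$ that contains no
other data point, then $\PP_{g_n}(D)\to q_i$.
\item If $\PP_r$ is the empirical measure of $N$ independent draws from a
distribution $\PP$ with finite mean, then $\lim_N\lim_nW(\PP,\PP_{g_n})=0$.
\end{enumerate}
\end{coro}
\begin{proof}
Convergence in $W$ implies weak convergence, and empirical measures converge to
$\PP$ in $W$ almost surely \cite{Villani}.
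\end{proof}

We now turn to actual networks. Let $\sigma(s)=\max(s,0)$ and $\bar z=(z,1)$. The
generator with $L\ge1$ hidden layers of width $w$ is
\begin{equation}\label{eq:net}
x_1=\Theta_0\bar z,\qquad
x_{\ell+1}=\sqrt{2/w}\;\Theta_\ell\,\sigma(x_\ell)\quad(1\le\ell\le L),\qquad
g_\theta(z)=x_{L+1}\in\RR^d .
\end{equation}
All entries of $\theta=(\Theta_0,\dots,\Theta_L)$ start as independent standard
Gaussians, and all of them are trained.

\begin{theo}\label{theo:net}
Run Algorithm~\ref{alg} on the network \eqref{eq:net} with an admissible schedule.
For every finitely supported $\PP_r$, every depth, every batch size and every
$\varepsilon>0$,
\[
\lim_{n\to\infty}\ \limsup_{w\to\infty}\
\Pr\big[W(\PP_r,\PP_{\theta_n})>\varepsilon\big]=0 .
\]
\end{theo}
\begin{proof}
Given in Appendix~\ref{app:net}.
\end{proof}

\section{Either the Gradient or the Noise}\label{sec:step}

Consider one step $g\to g+\alpha\psi$ of \eqref{eq:update}, made with an optimal
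plan $a$ whose mean force is $v$. After the step, $a$ is usually no longer optimal.
Let
\[
\Gamma=\sum_i\int a_i\,c_i(g+\alpha\psi)-W_\tau(g+\alpha\psi)\ \ge\ 0
\]
be the amount saved by retraining the critic. A Taylor expansion gives
\[
\EE\,W_\tau(g+\alpha\psi)=W_\tau(g)-\alpha\|v\|_K^2-\EE\,\Gamma+O(\alpha^2/\tau).
\]
The usual analysis of stochastic gradient descent would discard $\Gamma$ and
conclude only that the gradient becomes small. We keep it.

For $t\ge1$ and $A>0$, let $\cS(t,A)$ be the set of functions $g_0+K\mu$ with
\[
\|g_0\|_\infty\le A,\qquad\Lip(g_0)\le A,\qquad|\mu|(\cZ)\le t,\qquad\|\mu\|_K^2\le At .
\]
The iterate $g_n$ always lies in $\cS(t_n,A)$, for an $A$ that does not depend on
$n$ (Lemma~\ref{lem:reach}).

\begin{theo}\label{theo:step}
Fix $\PP_r$, $m$, and a kernel satisfying Assumption~\ref{ass:K}. For all
$A,B,\varepsilon>0$ there is $\lambda_0>0$ with the following property. Let
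$t\ge1$ and $\alpha,\tau\in(0,1]$ satisfy $\alpha t\le\lambda_0\tau^{k+2}$. Let
$g\in\cS(t,A)$ satisfy $W(g)\ge\varepsilon$. Then, for every optimal plan of
$W_\tau(g)$,
\[
\alpha\|v\|_K^2+\EE\,\Gamma\ \ge\ B\,\alpha^2/\tau .
\]
\end{theo}
\begin{proof}
Given in Appendix~\ref{app:proofs}.
\end{proof}

Informally, the proof goes as follows. The critic is $1$-Lipschitz, so by time $t$
it has applied a total force of at most $t$. This is only enough to shape $g$ down
to the scale $\rho=t^{-1/(k+1)}$. On a typical cube of side $\delta\rho$, the
generator therefore varies by about $\delta$ at most.

If the forces do not cancel within these cubes, then $\|v\|_K^2$ is at least of order
$(\delta\rho)^{k+1}=\delta^{k+1}/t$. If they do cancel, then many cubes contain
different labels. Since $g$ varies so little there, a fraction of about
$\alpha/\delta$ of such a cube is within $\alpha$ of a tie between two labels. The
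minibatch moves distant cubes by different amounts of order $\alpha$, and exchanging
labels between them saves about $\alpha^2/\delta$. We win in both cases when
$\delta\ll\tau$ and $\alpha t\ll\tau\delta^{k+1}$.

The two occurrences of the exponent $k+1$ have to match. They give a squared
gradient of order $1/t$, which just fails to be integrable in time. This is why the
two conditions in \eqref{eq:schedule} are compatible.

\section{Related Work}

To our knowledge, global convergence of stochastic gradient training on a
transport loss was not known for a neural generator and an arbitrary data set.
Earlier guarantees are of several kinds.
\begin{itemize}
\item Nagarajan and Kolter \cite{NK} and Mescheder et al.\ \cite{Mescheder} study
the dynamics near an equilibrium. Sanjabi et al.\ \cite{Sanjabi} prove convergence
to stationarity for regularized transport losses. Example~\ref{exa:two} shows that
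in our setting a small gradient is compatible with complete collapse.

\item Global results are known for special critics or special data. Lei et al.\
\cite{Lei} treat data produced by a one-layer generator, Balaji et al.\
\cite{Balaji} treat a linear discriminator, and Allen-Zhu and Li \cite{AL} treat a
hierarchical sparse coding model.

\item The closest work is that of No, Yoon, Kwon and Ryu \cite{No}. They show that
an infinitely wide two-layer generator, facing a two-layer discriminator of finite
width, has no spurious stationary points. Our critic ranges over all $1$-Lipschitz
functions, and our theorems concern the trajectory, which need not approach any
stationary point.

\item When samples move freely, the forces are not averaged by a kernel. See
\cite{MSS} for point clouds and \cite{Milne} for a method without a generator.
Chen et al.\ \cite{Chen} alternate between semi-discrete transport and regression
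of the generator onto the assigned targets.
\end{itemize}

Several of our ingredients have a history. That noise helps to escape saddle points
is a classical idea \cite{Pemantle,Ge}, and Daneshmand et al.\ \cite{Daneshmand}
observed that sampling noise can suffice. Those results assume a smooth loss and a
condition on the noise. Here both the instability and the nondegeneracy of the noise
are derived, uniformly along an unbounded trajectory. The linearization of wide
networks comes from \cite{Jacot,ALS,Arora}, and the likeness of the ReLU tangent
kernel to the Laplace kernel from \cite{BB,CX}. The cost $c_i$ is the usual
pseudo-Huber smoothing of the norm. The segment argument in Step~4 of the proof of
Theorem~\ref{theo:step} adapts the standard proof of the Poincar\'e inequality on a
convex set.

Finally, we assume an optimal critic and do not study how to find it. Houdard et
al.\ \cite{Houdard} point out that such a critic may fail to be differentiable at the
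generated samples, which is why we draw labels. Networks with layerwise constraints
can approximate all $1$-Lipschitz functions \cite{Goujon,Murari}, but the critics
trained in practice can be far from optimal \cite{Stanczuk,Korotin}.

\section{Conclusion}

A wide ReLU generator trained against an optimal critic, with an offset that may
vanish slowly, learns every finite training set with the right mass on every mode.
This proves a precise form of the claim about mode collapse in \cite{WGAN}. The
proof uses the optimality of the critic twice: to supply the gradient, and to profit
from sampling noise when the gradient is too small. Our argument does not cover an
offset that is identically zero, or training directly on a continuous target.
Useful bounds on the width and on the number of steps also remain open.

\clearpage
\appendix

\section{What we assume about the kernel}\label{app:ass}

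\begin{ass}\label{ass:K}
The kernel $K:\cZ\times\cZ\to\RR$ is symmetric, and there is $\kappa\ge1$ such that:
\begin{enumerate}
\item[(a)] $|K|\le\kappa$, and $K(\cdot,z')$ is $\kappa$-Lipschitz for every $z'$.
\item[(b)] $K(\cdot,z')$ is smooth away from $z'$, and
$|\nabla_z^{k+2}K(z,z')|\le\kappa|z-z'|^{-(k+1)}$.
\item[(c)] For every finite signed measure $\mu$ on $\cZ$, with Fourier transform
$\hat\mu$,
\[
\|\mu\|_K^2\ge\kappa^{-1}\int_{\RR^k}|\hat\mu(\xi)|^2(1+|\xi|)^{-(k+1)}\,d\xi .
\]
\end{enumerate}
\end{ass}

Taking $\mu=\delta_z$ in (c) shows that $K(z,z)>0$. Taking
$\mu=\delta_z-\delta_{z'}$ and integrating over $1\le|\xi|\,|z-z'|\le2$ gives a
constant $c>0$ with
\begin{equation}\label{eq:kink}
K(z,z)+K(z',z')-2K(z,z')\ge c\,|z-z'| .
\end{equation}

\section{Proofs for kernel generators}\label{app:proofs}

The letters $c$ and $C$, without subscripts, denote positive constants that may
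change from line to line. They depend only on $k,d,m,\kappa$ and $\PP_r$, and in the
proof of Theorem~\ref{theo:step} also on $A,B,\varepsilon$. For dyadic $r\le1$, the
\emph{$r$-cubes} are the $r^{-k}$ cubes of side $r$ that tile $\cZ$. A cube $Q$ has
volume $|Q|$ and center $z_Q$.

Put $C_0=1+2\max_i|y_i|$. Since
$u_i(x)\cdot(x-y_i)=c_i(x)-\tau^2/c_i(x)\ge|x-y_i|-1$, we have
\begin{equation}\label{eq:coercive}
u_i(x)\cdot x\ge|x|-C_0 .
\end{equation}

\begin{lem}\label{lem:reach}
Let $\mu_0=0$ and $\mu_{n+1}=\mu_n-\frac{\alpha_n}m\sum_lU_l\delta_{z_l}$, where
$(z_l,U_l)$ are the samples of step $n$. Then $|\mu_n|(\cZ)\le t_n$. If $D\ge0$ and
$-U_l\cdot K\mu_j(z_l)\le D$ for all samples of each step $j<n$, then
$\|\mu_n\|_K^2\le(2D+\kappa)t_n$. In particular, the iterates \eqref{eq:update} lie
in $\cS(t_n,A)$ for a deterministic $A$ independent of $n$.
\end{lem}
\begin{proof}
The first claim holds because $|U_l|\le1$. Expanding the square gives
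$\|\mu_{j+1}\|_K^2\le\|\mu_j\|_K^2+2\alpha_jD+\kappa\alpha_j^2$, which proves the
second. For the iterates \eqref{eq:update} we have $K\mu_j=g_j-g_0$, so
\eqref{eq:coercive} allows $D=C_0+\|g_0\|_\infty$.
\end{proof}

The next two lemmas contain the two matching exponents.

\begin{lem}\label{lem:flat}
For $g\in\cS(t,A)$ and dyadic $\rho\le1$,
\[
\sum_{\rho\text{-cubes }Q}|Q|\;\rho\Lip(g|_Q)\le C\big(\|g\|_1+A+t\rho^{k+1}\big).
\]
\end{lem}
\begin{proof}
Fix $z'$ and $Q$. If $\dist(z',Q)\ge\rho$, approximate $K(\cdot,z')$ on $Q$ by its
Taylor polynomial of degree $k+1$ at $z_Q$. Otherwise approximate it by the constant
$K(z_Q,z')$. By Assumption~\ref{ass:K}(a,b), the remainder $R$ satisfies
\[
\sup_Q|R|+\rho\Lip(R|_Q)\le C\rho\,\big(1+\dist(z',Q)/\rho\big)^{-(k+1)} .
\]
The sum of the right side over $Q$ is at most $C\rho$. Integrate in $z'$ against
$\mu$. On each $Q$ we obtain $g=g_0+P_Q+R_Q$, where $P_Q$ is a polynomial of degree at
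most $k+1$ and
\[
\sum_Q|Q|\Big(\sup_Q|R_Q|+\rho\Lip(R_Q)\Big)\le Ct\rho^{k+1}.
\]
By scaling and the equivalence of norms on polynomials of bounded degree,
\[
\rho\Lip(P_Q|_Q)\le\frac C{|Q|}\int_Q|P_Q|
\le C\Big(\frac1{|Q|}\int_Q|g|+A+\sup_Q|R_Q|\Big).
\]
Multiplying by $|Q|$ and summing finishes the proof.
\end{proof}

\begin{lem}\label{lem:avg}
If $|v|\le1$, $r\le1$ is dyadic and $R\ge1$, then
\[
\sum_{r\text{-cubes }Q}\Big|\int_Qv\Big|\le\frac CR+C\,(R/r)^{(k+1)/2}\,\|v\|_K .
\]
\end{lem}
\begin{proof}
The left side equals $\int v\cdot h$ for a field $h$ that is constant on each cube,
has $|h|\le1$, and vanishes outside $\cZ$. Let $\tilde h$ be its mollification at
scale $r/R$. The two fields differ only within distance $r/R$ of the faces of the
cubes, so $\int_\cZ|h-\tilde h|\le C/R$. The norm of $\tilde h$ in
$H^{(k+1)/2}(\RR^k)$ is at most $C(R/r)^{(k+1)/2}$. By Assumption~\ref{ass:K}(c), the
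dual norm of $v$ is at most $C\|v\|_K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:step}]
Suppose the theorem fails for some $A,B,\varepsilon$. Then there is a sequence of
tuples $(t,\alpha,\tau,g,a)$, with $g=g_0+K\mu\in\cS(t,A)$, $W(g)\ge\varepsilon$ and
$a$ optimal, along which
\begin{equation}\label{eq:contra}
\lambda:=\frac{\alpha t}{\tau^{k+2}}\to0,\qquad
\|v\|_K^2\le\frac{B\alpha}{\tau}=\frac{B\lambda\tau^{k+1}}t,\qquad
\EE\,\Gamma\le\frac{B\alpha^2}\tau .
\end{equation}
We omit the index of the sequence, and discard finitely many terms when needed. All
limits refer to this sequence. Note that $\alpha/\tau\to0$.

\medskip\noindent\emph{Step 1: a scale at which $g$ is flat and the forces cancel.}
By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:virial}
\Big|\int v\cdot K\mu\Big|\le\|v\|_K\sqrt{At}\to0 .
\end{equation}
By \eqref{eq:coercive} we have $v\cdot g\ge|g|-C_0$. Hence
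$\|g\|_1\le C_0+A+o(1)$.

Let $\omega=\lambda^{1/(2k+2)}\to0$. Let $\rho$ be the largest dyadic number not
exceeding $t^{-1/(k+1)}$, and $r$ the largest one not exceeding $\omega\tau\rho$. From
now on, ``cube'' means $r$-cube. We have $r\to0$ and
$\|v\|_K^2/r^{k+1}\le C\sqrt\lambda\to0$. Since $R$ in Lemma~\ref{lem:avg} is
arbitrary,
\begin{equation}\label{eq:cancel}
\sum_Q\Big|\int_Qv\Big|\to0 .
\end{equation}
Each cube lies in a $\rho$-cube, so Lemma~\ref{lem:flat} gives
$\sum_Q|Q|\,r\Lip(g|_Q)\le Cr/\rho\le C\omega\tau$. Call $Q$ \emph{flat} if
\[
r\Lip(g|_Q)\le\sqrt\omega\,\tau .
\]
The cubes that are not flat have total volume at most $C\sqrt\omega$. On a flat cube,
$g$ and all the functions $u_i\circ g$ vary by at most $C\sqrt\omega$.

\medskip\noindent\emph{Step 2: no loss is carried by distant samples.}
Call a flat cube \emph{good} if $|g(z_Q)|\le2C_0+1$, and let $G$ be the union of the
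good cubes. On each good cube $g$ is bounded and nearly constant, and the same is
true of $g_0$ on every cube. So \eqref{eq:cancel} gives $\int_Gv\cdot g\to0$ and
$\int v\cdot g_0\to0$. With \eqref{eq:virial}, this yields
$\int_{\cZ\setminus G}v\cdot g\to0$.

On a flat cube that is not good, $|g|\ge2C_0$ and so $v\cdot g\ge|g|/2$. On the
cubes that are not flat, $v\cdot g\ge|g|/2-C_0$, and their volume tends to zero.
Therefore
\begin{equation}\label{eq:tail}
\int_{\cZ\setminus G}(1+|g|)\to0 .
\end{equation}

\medskip\noindent\emph{Step 3: many cubes contain different forces.}
Let $a_i^Q$ be the average of $a_i$ on $Q$, and let $u_i^Q=u_i(g(z_Q))$. Since $a$ is
a plan, $\sum_i\int a_i|g-y_i|\ge W(g)\ge\varepsilon$. On good cubes,
$|u_i^Q|\ge c\,|g(z_Q)-y_i|$. So \eqref{eq:tail}, \eqref{eq:cancel} and flatness give
\[
\sum_{Q\text{ good}}|Q|\sum_ia_i^Q|u_i^Q|\ge c,\qquad
\sum_{Q\text{ good}}|Q|\,\Big|\sum_ia_i^Qu_i^Q\Big|\to0 .
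\]
On every cube,
\[
2\ \ge\ \sum_{i,j}a_i^Qa_j^Q|u_i^Q-u_j^Q|\ \ge\
\sum_ia_i^Q|u_i^Q|-\Big|\sum_ja_j^Qu_j^Q\Big| .
\]
Hence the middle sum is at least $c$ on a family of good cubes of total volume at
least $c$. We call these cubes \emph{mixed}. In each mixed cube $Q$, choose labels
$i_Q,j_Q$ such that
\begin{equation}\label{eq:mixed}
a^Q_{i_Q}\,a^Q_{j_Q}\ge c,\qquad|f_Q|\ge c,\qquad\text{where }f_Q=u^Q_{j_Q}-u^Q_{i_Q}.
\end{equation}
Among the $N$ numbers $u_i^Q\cdot f_Q$, those of $i_Q$ and $j_Q$ differ by $|f_Q|^2$.
Between them lies an open interval of length $|f_Q|^2/N$ that contains none of the
$N$ numbers. Call a label \emph{low} or \emph{high} according to its side of this
interval. Then $i_Q$ is low, $j_Q$ is high, and
\begin{equation}\label{eq:gap}
(u_j^Q-u_i^Q)\cdot f_Q\ge c\qquad\text{whenever $i$ is low and $j$ is high.}
\end{equation}

\medskip\noindent\emph{Step 4: mixed cubes contain many near ties.}
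By Kantorovich duality \cite[Theorem~5.10]{Villani}, there is $b\in\RR^N$ such that,
for almost every $z$, each label $i$ with $a_i(z)>0$ minimizes $c_i(g(z))-b_i$. So
\[
D_{ij}=(c_j\circ g-b_j)-(c_i\circ g-b_i)
\]
is almost everywhere nonnegative on $\{a_i>0\}$ and nonpositive on $\{a_j>0\}$. Put
$M=\lceil\omega^{1/4}\tau/\alpha\rceil$, and note that
\begin{equation}\label{eq:M}
\alpha M/\tau\le\omega^{1/4}+\alpha/\tau\to0 .
\end{equation}

Fix a mixed cube $Q$. Draw $\zeta_0$ and $\zeta_M$ independently and uniformly from
$Q$, and let $\zeta_0,\dots,\zeta_M$ be equally spaced on the segment between them.
Each $\zeta_l$ has density at most $2^k/|Q|$, because one of the two endpoints has
weight at least $\frac12$ in it. Label these points independently according to $a$.

By \eqref{eq:mixed}, with probability at least $c$ the first label is low and the last
is high. In that case a low label is somewhere followed by a high one. So there are
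an index $l$, a low label $i$ and a high label $j$ such that, with probability at
least $c/M$, the point $\zeta_l$ has label $i$ and $\zeta_{l+1}$ has label $j$. On this
event $D_{ij}(\zeta_l)\ge0\ge D_{ij}(\zeta_{l+1})$ almost surely. By flatness,
\[
|D_{ij}(\zeta_l)-D_{ij}(\zeta_{l+1})|\le\frac{2\sqrt k\,\sqrt\omega\,\tau}M
\le2\sqrt k\,\omega^{1/4}\alpha .
\]
So both points lie in $T_{ij}=\{|D_{ij}|\le2\sqrt k\,\omega^{1/4}\alpha\}$. By the
bound on the densities, there is a constant $c_*>0$ with
\begin{equation}\label{eq:ties}
\int_{Q\cap T_{ij}}a_i\ge\frac{c_*|Q|}M,\qquad
\int_{Q\cap T_{ij}}a_j\ge\frac{c_*|Q|}M .
\end{equation}
There are at most $N^2$ pairs of labels. So a single pair $(i,j)$ serves for a family
$\cM$ of mixed cubes of total volume at least $c$. For $Q\in\cM$ put
$e_Q=u_j^Q-u_i^Q$. By \eqref{eq:gap}, $e_Q\cdot f_Q\ge c$.

\medskip\noindent\emph{Step 5: exchanging labels.}
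For continuous $\phi:\cZ\to\RR^d$, define the seminorm
\[
[\phi]=\min_{s\in\RR}\sum_{Q\in\cM}|Q|\,|e_Q\cdot\phi(z_Q)-s|
=\max_{(s_Q)}\sum_{Q\in\cM}|Q|\,s_Q\,e_Q\cdot\phi(z_Q).
\]
The maximum is over $s_Q\in[-1,1]$ with $\sum_{Q\in\cM}s_Q=0$, and the equality is
linear programming duality. Fix an outcome of the update $\psi$, and let $(s_Q)$
attain $[\psi]$. We modify the plan inside each $Q\cap T_{ij}$, $Q\in\cM$. If $s_Q>0$,
we move mass $s_Qc_*|Q|/M$ from label $j$ to label $i$. If $s_Q<0$, we move mass
$|s_Q|c_*|Q|/M$ from $i$ to $j$. This is possible by \eqref{eq:ties}. The result is
again a plan, because $\sum s_Q=0$.

The function $\psi$ is bounded by $\kappa$ and is $\kappa$-Lipschitz. We also have
$\alpha/\tau\to0$, $r\to0$, and $u_j\circ g-u_i\circ g=e_Q+o(1)$ on $Q$. So Taylor's
formula gives, uniformly in $\psi$, in $Q\in\cM$ and on $Q\cap T_{ij}$,
\[
(c_j-c_i)(g+\alpha\psi)=b_j-b_i+\alpha\,e_Q\cdot\psi(z_Q)+o(\alpha).
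\]
When we compare the costs of the two plans at $g+\alpha\psi$, the terms $b_j-b_i$
cancel. We obtain
\[
\Gamma\ge\frac{c_*\alpha}M\big([\psi]-o(1)\big).
\]
By \eqref{eq:contra} and \eqref{eq:M}, it follows that
\begin{equation}\label{eq:degenerate}
\EE\,[\psi]\le\frac{B\alpha M}{c_*\tau}+o(1)\to0 .
\end{equation}

\medskip\noindent\emph{Step 6: the noise cannot be this degenerate.}
Build $\psi'$ from $\psi$ by redrawing the first sample and its label, conditionally
on the cube that contains this sample. Then $\psi'$ has the law of $\psi$, so
$\EE\,[\psi-\psi']\to0$ by \eqref{eq:degenerate}. For $Q'\in\cM$, consider the event
that this cube is $Q'$, the old label is $i_{Q'}$ and the new label is $j_{Q'}$. These
events are disjoint, and by \eqref{eq:mixed} they have probability at least $c|Q'|$.
On such an event, $\psi-\psi'=\frac1mK(\cdot,z_{Q'})f_{Q'}+o(1)$ uniformly. Hence
$\sum_{Q'\in\cM}|Q'|\,[K(\cdot,z_{Q'})f_{Q'}]\to0$, and so
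\begin{equation}\label{eq:triple}
\sum_{Q,Q',Q''\in\cM}|Q||Q'||Q''|\,
\big|K(z_Q,z_{Q'})\,e_Q\cdot f_{Q'}-K(z_{Q''},z_{Q'})\,e_{Q''}\cdot f_{Q'}\big|\to0 .
\end{equation}

The measures $\sum_{Q\in\cM}|Q|\,\delta_{(z_Q,e_Q,f_Q)}$ live on a fixed compact set.
Let $\nu$ be a weak limit along a subsequence. It has mass at least $c$. Its first
marginal is at most Lebesgue measure, because $r\to0$. On its support,
$e\cdot f\ge c$. The summand in \eqref{eq:triple} comes from a continuous nonnegative
function of three triples, which must therefore vanish on
$(\operatorname{supp}\nu)^3$. Taking the third triple equal to the second gives
\[
K(z,z')\;e\cdot f'=K(z',z')\;e'\cdot f'>0
\qquad\text{for all }(z,e,f),(z',e',f')\in\operatorname{supp}\nu .
\]

Let $S\subset\cZ$ be the projection of $\operatorname{supp}\nu$. It has positive
Lebesgue measure. Choose one triple of the support above each point of $S$. The last
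identity shows that $K$ does not vanish on $S\times S$, and that
\[
H(z,z'):=\frac1{K(z,z')}=e\cdot\frac{f'}{K(z',z')\;e'\cdot f'}
\]
has rank at most $d$ there. Choose points $p_1,\dots,p_h,p'_1,\dots,p'_h\in S$ for which
the matrix $\mathbf H=(H(p_l,p'_{l'}))_{l,l'}$ is invertible, with $h$ as large as
possible. By maximality,
\[
H(z,z')=\sum_{l,l'}H(z,p'_{l'})\,(\mathbf H^{-1})_{l'l}\,H(p_l,z')
\qquad\text{on }S\times S .
\]
As $S$ is uncountable, it contains a point $z_*$ that is not isolated in $S$ and differs
from these $2h$ points. By Assumption~\ref{ass:K}(b), the right side extends to a
smooth nonvanishing function near $(z_*,z_*)$. So near this point $K$ agrees on
$S\times S$ with a smooth function. Its mixed second difference then satisfies
\[
K(z,z)+K(z_*,z_*)-2K(z,z_*)=O(|z-z_*|^2)\qquad\text{as }z\to z_*\text{ in }S .
\]
This contradicts \eqref{eq:kink}.
\end{proof}

We next turn Theorem~\ref{theo:step} into an exponential moment bound. Put
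$\gamma_n=\alpha_n^2/\tau_n$ and $\tau_\infty=\lim_n\tau_n$. Since
$n\alpha_n^2\le\alpha_nt_n\to0$, we have $\alpha_n=o(n^{-1/2})$. Also $\gamma_n\to0$.

\begin{lem}\label{lem:exp}
Fix $A,\varepsilon>0$, and let $h=\tau_\infty+2\varepsilon$. There is $n_0$ with the
following property. Let $n\ge n_0$, $1\le\beta\le1/(36\kappa\alpha_n)$ and
$g\in\cS(t_n,A)$. Draw $\psi$ using any optimal plan of $W_{\tau_n}(g)$, and put
$X=W_{\tau_n}(g+\alpha_n\psi)-W_{\tau_n}(g)$. Then $|X|\le\kappa\alpha_n$ and
\[
\EE\,e^{\beta X}\le
\begin{cases}
1-\beta\gamma_n/4&\text{if }W_{\tau_n}(g)\ge h,\\
1+2\beta^2\kappa^2\gamma_n&\text{in all cases.}
\end{cases}
\]
\end{lem}
\begin{proof}
We drop the index $n$. The bound on $|X|$ holds because $|\psi|\le\kappa$. Write
$X=\alpha Y+\vartheta-\Gamma$, where $Y=\int v\cdot\psi$ and $\vartheta$ is the Taylor
remainder of the cost of the fixed plan. Then
\[
\EE\,Y=-\|v\|_K^2,\quad|Y|\le\sqrt\kappa\,\|v\|_K,\quad
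0\le\vartheta\le\min(2\kappa\alpha,\kappa^2\gamma/2),\quad0\le\Gamma\le2\kappa\alpha .
\]
As $|\beta X|\le1$, we have $\EE\,e^{\beta X}\le1+\beta\,\EE X+\beta^2\,\EE X^2$. The
bounds $\EE X\le\kappa^2\gamma/2$ and $X^2\le\kappa^2\gamma$ give the second case.

Now let $W_\tau(g)\ge h$. For large $n$, \eqref{eq:compare} gives
$W(g)\ge\varepsilon$, and by \eqref{eq:schedule} Theorem~\ref{theo:step} applies with
$B=\kappa^2$. Thus $\Delta:=\alpha\|v\|_K^2+\EE\,\Gamma\ge\kappa^2\gamma$. It follows that
$\EE X\le-\Delta/2$ and
\[
\EE X^2\le3\big(\kappa\alpha^2\|v\|_K^2+2\kappa\alpha\,\EE\vartheta
+2\kappa\alpha\,\EE\,\Gamma\big)\le9\kappa\alpha\Delta .
\]
So $\EE\,e^{\beta X}\le1-\beta\Delta/2+\beta\Delta/4\le1-\beta\gamma/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:kernel}]
Take $A$ from Lemma~\ref{lem:reach}. Fix $\varepsilon>0$, and let
$h=\tau_\infty+2\varepsilon$ and $\cL_n=W_{\tau_n}(g_n)$. Since $\tau_n$ is
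nonincreasing, $\cL_{n+1}-\cL_n$ is at most the variable $X$ of Lemma~\ref{lem:exp}.

Fix a large $n$. Put $\beta=1/(36\kappa\alpha_{n-1})$, which Lemma~\ref{lem:exp} allows
at all steps $j\ge n$. Let $T$ be the first $j\ge n$ with $\cL_j<h$. Then
$e^{\beta\cL_{\min(j,T)}}$ is a supermartingale for $j\ge n$. Moreover, conditionally on
the past at time $n$,
\[
\Pr[T>j]\le\EE\big[e^{\beta\cL_j}\mathbf 1_{T>j}\big]
\le e^{\beta\cL_n}\prod_{l=n}^{j-1}(1-\beta\gamma_l/4)\to0
\]
as $j\to\infty$, by \eqref{eq:schedule}. So almost surely every excursion of $\cL$
above $h$ ends.

Suppose an excursion begins at time $n$, meaning that $\cL_{n-1}<h\le\cL_n$. Then
$\cL_n\le h+\kappa\alpha_{n-1}$. By the maximal inequality for nonnegative
supermartingales, the excursion reaches $h+\varepsilon$ with conditional probability at
most
\[
\exp\Big(\frac1{36}-\frac{\varepsilon}{36\kappa\alpha_{n-1}}\Big).
\]
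This is summable in $n$, since $\alpha_n=o(n^{-1/2})$. By the Borel--Cantelli lemma,
$\limsup_n\cL_n\le\tau_\infty+3\varepsilon$ almost surely. Letting $\varepsilon\to0$ along
a sequence and using \eqref{eq:compare} gives $W(g_n)\to0$.
\end{proof}

\section{Wide ReLU networks are kernel generators}\label{app:net}

Let $\varphi_1\in[0,\pi/2)$ be the angle between $\bar z$ and $\bar z'$, and define
\[
\cos\varphi_{\ell+1}=\frac{\sin\varphi_\ell+(\pi-\varphi_\ell)\cos\varphi_\ell}\pi,\qquad
\Sigma_\ell=|\bar z||\bar z'|\cos\varphi_\ell,\qquad
K=\sum_{\ell=1}^{L+1}\Sigma_\ell\prod_{j=\ell}^L\Big(1-\frac{\varphi_j}\pi\Big).
\]
We use two published facts about the network \eqref{eq:net} as $w\to\infty$. The closed
forms are those of \cite{CS}.
\begin{enumerate}
\item[(F1)] The finite dimensional distributions of $g_{\theta_0}$ converge to those of a
centered Gaussian field $\mathcal G$ with covariance $\Sigma_{L+1}I_d$ \cite{Matthews}.
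\item[(F2)] For fixed $z,z'$, we have $J_{\theta_0}(z)J_{\theta_0}(z')^\top\to K(z,z')I_d$
in probability (\cite{Jacot}, and \cite[Theorem~3.1]{Arora} for widths that grow
together).
\end{enumerate}

\begin{lem}\label{lem:ntk}
This kernel satisfies Assumption~\ref{ass:K}, and $\mathcal G$ has almost surely Lipschitz
sample paths.
\end{lem}
\begin{proof}
We have $2\sin^2(\varphi_{\ell+1}/2)=\int_0^{\varphi_\ell}(1-s/\pi)\sin s\,ds$. The right
side is $\varphi_\ell^2$ times a smooth positive function of $\varphi_\ell$. So
$\varphi_{\ell+1}\le\varphi_\ell$, and $\varphi_{\ell+1}$ is a smooth function of
$\varphi_\ell\in[0,\pi/2]$. Hence $K=|\bar z||\bar z'|F(\varphi_1)$ with $F$ smooth. The map
$z\mapsto\hat z=\bar z/|\bar z|$ is smooth and bi-Lipschitz on $\cZ$, and
$\varphi_1=2\arcsin(|\hat z-\hat z'|/2)$. So $|\nabla^j\varphi_1|=O(|z-z'|^{1-j})$ for each
$j\ge1$. The chain rule gives (a) and (b).

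For (c), write $K'\succeq K''$ if $K'-K''$ is positive semidefinite. Each $\cos\varphi_j$ is
a correlation kernel, and $\arcsin$ has nonnegative Taylor coefficients. So
$1-\varphi_j/\pi=\frac12+\frac1\pi\arcsin(\cos\varphi_j)\succeq\frac12$. Also
$\Sigma_1\succeq1$. By the Schur product theorem,
$K\succeq2^{1-L}(1-\varphi_1/\pi)$. Now $(1-\varphi_1/\pi)/2$ is the probability that a
standard Gaussian vector has positive inner product with both $\bar z$ and $\bar z'$.
That vector defines a half-space $\{e\cdot z>s\}$. Here $e$ is a uniform unit vector, and
$s$ is independent of $e$ with a positive continuous density. Therefore
\[
\|\mu\|_K^2\ge c\;\EE_e\int_{|s|\le\sqrt k+1}F_e(s)^2\,ds,\qquad F_e(s)=\mu\{e\cdot z>s\},
\]
with $c$ now depending also on $L$. Let $\chi$ be smooth, supported in $|s|<\sqrt k+1$, and
equal to $1$ near $|s|\le\sqrt k$. The projection of $\mu$ on $e$ is
$-F_e'=-(\chi F_e)'+\chi'F_e$. Its squared norm in $H^{-1}(\RR)$ is thus at most a constant
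times the integral above. Its Fourier transform is $\eta\mapsto\hat\mu(\eta e)$. In polar
coordinates we get
\[
\|\mu\|_K^2\ge c\int_{\RR^k}|\hat\mu(\xi)|^2(1+|\xi|)^{-2}|\xi|^{1-k}\,d\xi ,
\]
which implies (c).

Finally, $\cos\varphi_{L+1}=1-\varphi_1^2/2+\varphi_1^3\tilde F(\varphi_1)$ with $\tilde F$
smooth, and $\varphi_1^2$ is smooth in $(z,z')$. So $\Sigma_{L+1}$ has Lipschitz second
derivatives. The mean square gradient of $\mathcal G$ is then a Gaussian field with
Lipschitz covariance. By Kolmogorov's criterion, $\mathcal G$ has $C^1$ sample paths.
\end{proof}

The next lemma is the usual stability of the Jacobian \cite{ALS,Arora}. We include a proof
in our normalization. Let $\Omega_w^0$ be the event that every initial matrix $\Theta_\ell$
has operator norm at most $3\sqrt w$. Its probability tends to one.

\begin{lem}\label{lem:lazy}
There is $C_1=C_1(k,d,L)$ such that the following hold for each fixed $R$.
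\begin{enumerate}
\item For large $w$, on $\Omega_w^0$, we have $\|J_\theta(z)\|\le C_1$ for all $z\in\cZ$ and
$|\theta-\theta_0|\le R$.
\item For each $z$, $\sup_{|\theta-\theta_0|\le R}\|J_\theta(z)-J_{\theta_0}(z)\|\to0$ in
probability.
\end{enumerate}
\end{lem}
\begin{proof}
Treat one output coordinate. Backpropagation starts from $b_{L+1}=1$ and computes
\[
p_\ell=\sqrt{2/w}\;\Theta_\ell^\top b_{\ell+1},\qquad
b_\ell=\operatorname{diag}(\sigma'(x_\ell))\,p_\ell .
\]
The blocks of the Jacobian are $b_1\bar z^\top$ and
$\sqrt{2/w}\;b_{\ell+1}\sigma(x_\ell)^\top$. For $w\ge R^2$, all operator norms are at most
$4\sqrt w$ throughout the ball. So $|x_\ell|/\sqrt w$ and $|b_\ell|$ are bounded for
$\ell\le L$, independently of $R$. This proves the first claim.

By induction on $\ell\le L$, the vector $x_\ell$ changes by $O(1)$ in Euclidean norm over the
ball. So for each $\eta>0$, at most $\#\{i:|x_{\ell,i}|\le\eta\}+O(\eta^{-2})$ of its
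coordinates change sign. Given the earlier layers, the initial coordinates are independent
Gaussians, with a variance that tends to $|\bar z|^2\ge1$ in probability. Hence the fraction
of sign changes tends to zero in probability, uniformly over the ball.

By backward induction on $\ell$, it remains to show that the initial $p_\ell$ has norm $o(1)$
in probability, uniformly over all sets of $o(w)$ coordinates. Let
$e=\sigma(x_\ell)/|\sigma(x_\ell)|$. The vector $b_{\ell+1}$ depends on $\Theta_\ell$ only
through $\Theta_\ell e$. So we can write $p_\ell=s\,e+\sqrt{2/w}\,|b_{\ell+1}|\,\xi$, where
$\xi$ is a standard Gaussian vector in $\RR^w$ and the scalar $s$ is bounded in probability.
Both $e$ and $\xi/\sqrt w$ have the required property, by the law of large numbers and the
integrability of a squared Gaussian.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:net}]
Optimal plans do not depend continuously on the generator, so we do not compare
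trajectories. We show instead that the network satisfies the inequality of
Lemma~\ref{lem:exp} in the limit.

\medskip\noindent\emph{The initial function.}
By induction on the layers, $\EE|g_{\theta_0}(z)-g_{\theta_0}(z')|^2\le2^Ld\,|z-z'|^2$. So
$g_{\theta_0}$ is close in $L^1$ to its piecewise constant interpolant on a fine grid,
uniformly in $w$. With (F1), this shows that $g_{\theta_0}\to\mathcal G$ in law in $L^1$.

Fix $\delta>0$. By Lemma~\ref{lem:ntk} and the portmanteau theorem, there are a number $A_0$,
numbers $\eta_w\to0$, and events $\Omega_w\subset\Omega_w^0$ with the following properties.
The event $\Omega_w$ depends only on $\theta_0$, and $\liminf_w\Pr[\Omega_w]\ge1-\delta$. On
$\Omega_w$, the function $g_{\theta_0}$ is within $\eta_w$ in $L^1$ of some $\tilde g_0$ with
$\|\tilde g_0\|_\infty\le A_0$ and $\Lip(\tilde g_0)\le A_0$.

\medskip\noindent\emph{The iterates.}
Fix $n$, work on $\Omega_w$, and let $w\to\infty$. By Lemma~\ref{lem:lazy},
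$|\theta_j-\theta_0|\le C_1t_j$ for $j\le n$ once $w$ is large. In particular
$W_{\tau_n}(g_{\theta_n})$ is bounded uniformly in large $w$.

Define $\mu_n$ as in Lemma~\ref{lem:reach}, from the samples and forces actually used by the
network. The sampled latent points are finitely many, and they are independent of $\theta_0$.
So Lemma~\ref{lem:lazy} and (F2) apply at these points. For each $z$ they give
\[
g_{\theta_n}(z)-g_{\theta_0}(z)=J_{\theta_0}(z)(\theta_n-\theta_0)+o(1)=K\mu_n(z)+o(1)
\]
in probability. The errors are uniformly bounded, so by Fubini's theorem they tend to zero in
$L^1(\cZ)$ in probability. Thus, in probability on $\Omega_w$,
\begin{equation}\label{eq:shadow}
\|g_{\theta_n}-\tilde g_0-K\mu_n\|_1\to0,\qquad
\|g_{\theta_{n+1}}-g_{\theta_n}-\alpha_n\psi_n\|_1\to0 .
\end{equation}
The latent points of step $j$ are uniform and independent of the past. So, outside an event of
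vanishing probability, $|g_{\theta_j}-\tilde g_0-K\mu_j|\le1$ at those points for all $j<n$.
Then \eqref{eq:coercive} allows $D=C_0+A_0+1$ in Lemma~\ref{lem:reach}. Put $A=2D+\kappa$, which
does not depend on $n$. In probability on $\Omega_w$,
\begin{equation}\label{eq:near}
\dist_{L^1}\big(g_{\theta_n},\cS(t_n,A)\big)\to0 .
\end{equation}

\medskip\noindent\emph{The one-step inequality is stable.}
Fix $\varepsilon'>0$ and $\beta\ge1$. Put $h=\tau_\infty+2\varepsilon'$ and
$V_n(g)=\exp(\beta(W_{\tau_n}(g)-h))$, so that $V_{n+1}\le V_n$. For all large $n$, the two cases
of Lemma~\ref{lem:exp} give
\begin{equation}\label{eq:drift}
\EE\,V_{n+1}(g+\alpha_n\psi)\le(1-\beta\gamma_n/4)\,V_n(g)+3\beta^2\kappa^2\gamma_n
\end{equation}
for every $g\in\cS(t_n,A)$ and every optimal plan.

We claim that for fixed $n$, \eqref{eq:drift} holds for general $g$ up to an error that tends to
zero with $\dist_{L^1}(g,\cS(t_n,A))$. Take functions $g^j$ whose distance to $\cS(t_n,A)$ tends
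to zero, and optimal plans $a^j$ for them. The set $\cS(t_n,A)$ is compact in the uniform norm,
by the Arzel\`a--Ascoli theorem and weak compactness of bounded sets of measures. Along a
subsequence, $g^j\to g\in\cS(t_n,A)$ in $L^1$ and $a^j\to a$ weak-$*$ in $L^\infty$. The limit $a$
is an optimal plan for $g$. The left side of \eqref{eq:drift} at $(g^j,a^j)$ is
\[
\sum_{i_1,\dots,i_m}\int_{\cZ^m}
V_{n+1}\Big(g^j-\frac{\alpha_n}m\sum_lK(\cdot,z_l)\,u_{i_l}(g^j(z_l))\Big)
\prod_la^j_{i_l}(z_l)\;dz_1\cdots dz_m .
\]
The first factor converges in $L^1(\cZ^m)$, and the product converges weak-$*$. So both sides of
\eqref{eq:drift} converge to their values at $(g,a)$. This proves the claim.

\medskip\noindent\emph{Conclusion.}
Let $E_n=\limsup_w\EE[V_n(g_{\theta_n})\mathbf 1_{\Omega_w}]$, which is finite. Condition on the
past at step $n$. The claim, \eqref{eq:shadow}, \eqref{eq:near} and bounded convergence give
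\[
E_{n+1}\le(1-\beta\gamma_n/4)E_n+3\beta^2\kappa^2\gamma_n
\]
for all large $n$. Since $\gamma_n\to0$ and $\sum_n\gamma_n=\infty$, it follows that
$\limsup_nE_n\le12\beta\kappa^2$. By Markov's inequality,
\[
\limsup_{n\to\infty}\ \limsup_{w\to\infty}\
\Pr\big[W_{\tau_n}(g_{\theta_n})\ge\tau_\infty+3\varepsilon'\big]
\le\delta+12\beta\kappa^2e^{-\beta\varepsilon'} .
\]
Letting $\beta\to\infty$ and $\delta\to0$ shows that the left side is zero. Finally, choose
$\varepsilon'$ with $\tau_\infty+3\varepsilon'\le\sqrt{\varepsilon^2+\tau_\infty^2}$ and apply
\eqref{eq:compare}.
\end{proof}

\end{document}
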